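# Fresh Samples Are Necessary in Stochastic Nash Games: Contractive Best-Response Maps and Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many scenarios are needed to find an $\epsilon$-Nash equilibrium in the two standard classes of stochastic games solved by best response. The bounds are uniform in the dimension of the strategies. The lower bounds hold for every scheme, even one that sees each sampled game in full, reuses it freely, and has unlimited computation. (i) For $N$-player games with a contractive proximal best-response map and per-player variance $\nu^2$, the complexity is $\tilde\Theta(N\nu^2/\epsilon^2)$. Under diagonal dominance, the factor $N$ falls to $\ln N$. (ii) For two-player potential games with initial potential gap $\Delta$, the complexity is $\tilde\Theta(\Delta\nu^2/\epsilon^4)$. (iii) The rates $\epsilon^{-4}$ and $\epsilon^{-3}$ of nonconvex stochastic optimization, known to be optimal for gradient oracles, remain optimal when whole sampled functions are observed.

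## I. Introduction

In a stochastic Nash game, player $i\in\{1,\dots,N\}$ solves

$$\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\mathbb E[\psi_i(x_i,x_{-i};\xi)].$$

Throughout, $X_i$ is a closed convex subset of a Euclidean space, and $f_i$ is convex and $C^1$ in $x_i$. At every point, $\nabla_{x_i}\psi_i$ is an unbiased estimate of $\nabla_{x_i}f_i$ with variance at most $\nu^2$. The proximal best response (BR) is

$$\hat x_i(x)\triangleq\arg\min_{u\in X_i}\ \big[f_i(u,x_{-i})+\tfrac12\|u-x_i\|^2\big].$$

Its fixed points are the Nash equilibria. We call $x$ an **$\epsilon$-NE** if $\max_i\|x_i-\hat x_i(x)\|\le\epsilon$.

Lei and Shanbhag [1] compute equilibria by drawing a new batch of scenarios at each iteration. Their BR theorem assumes $\|\Gamma\|<1$, where $\Gamma$ is the matrix of Lipschitz constants of $\hat x$. With geometrically growing batches, the last few dominate the cost, so the dependence on $\epsilon$ is essentially that of estimating a mean.

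BR schemes also converge under the weaker condition $\rho(\Gamma)<1$, and in potential games. Are these games equally cheap? One might hope so, because a sample-average scheme has the whole function $\psi(\cdot;\xi)$ at hand and could reuse it at every iteration.

To cover all forms of reuse, we define a **scheme with $n$ scenarios** as any randomized measurable map from the functions $\psi(\cdot;\xi^1),\dots,\psi(\cdot;\xi^n)$ to a strategy profile. The **sample complexity** of a class is the least $n$ for which some scheme returns an $\epsilon$-NE with probability at least $1/2$ on every game of the class, in every finite dimension.

**Prior research.**

(i) *Stochastic BR and gradient schemes.* The contraction condition comes from [2]. Sampled schemes for contractive games appear in [1], [3], [4], and for potential games in [5], [6]. These works give upper bounds.

(ii) *Fully observed scenarios.* Uniform convergence gives bounds that grow with the size of the game [7]. Dimension-free bounds are known for convex-concave saddle problems [8]. Foster et al. [9] distinguish gradient oracles from fully observed functions and show that the latter are more powerful in convex optimization.

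(iii) *Nonconvex lower bounds.* Building on [10], Arjevani et al. [11] prove that the rates $\epsilon^{-4}$ of [12] and $\epsilon^{-3}$ of [13] are optimal for gradient oracles. Their proof hides directions that a fully observed function would reveal. With full observation, we know of no earlier lower bound with an exponent above 2. We borrow their device of making informative scenarios rare.

(iv) *Adaptive data analysis.* Fingerprinting codes [14] yield limits on sample reuse [15], [16], and Lemma 2 uses a Beta-prior form of their correlation argument (cf. [17]). Those attacks rely on an adversary who knows the distribution, a point examined in [18], [19]. Here the attack must be written into smooth functions that the scheme can inspect. Our majority gates follow von Neumann [20].

**Novelty and contributions.**

(i) *A hard search problem.* Section II constructs a problem with $K$ levels. Each level follows from the previous one by a quadratic map and a noisy filter, yet reaching the last level takes $\Omega(K/\ln K)$ scenarios.

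(ii) *Contractive games.* Section III proves the bound $\tilde\Theta(N\nu^2/\epsilon^2)$ (Theorems 1 and 2). The hard games have quadratic costs, and each player depends on at most one rival.

(iii) *Potential games.* Section IV proves lower bounds for stationary points (Theorem 3) and deduces the bound $\tilde\Theta(\Delta\nu^2/\epsilon^4)$ (Theorem 4).

In both classes, a scheme that discards every batch after one iteration is optimal up to logarithms.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The spectral radius is $\rho(\cdot)$, and $\mathcal N_X(x)$ is the normal cone of $X$ at $x$.

## II. A Search Problem That Consumes Samples

### A. Certificates and judges

Fix $\gamma=1/400$, $\eta=\gamma/8$, and an integer $R$ with $200/R\le\eta/2$ and $3e^{-R/50}\le\gamma^2/4$. The set of *symbols* is $\Sigma=\{\pm1\}^R\times\{-2,\dots,2\}$. Let $K$ exceed a sufficiently large absolute constant, let $J=\lceil\log_2(8K^3)\rceil$, and let $M$ be sufficiently large in terms of $K$.

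**Positions.** Put $P_0=\{1,\dots,M\}$ and $P_k=P_{k-1}^3$ for $1\le k\le K$. A position $z=(z_1,z_2,z_3)\in P_k$ is a list of $3^k$ elements of $P_0$. It is *clean* if these are distinct. The fraction of unclean positions is at most $9^K/M\le\gamma^2$.

**Certificates.** Each position in $P_0$ carries one trivial certificate. For $k\ge1$, a *node* at $z\in P_k$ consists of $z$, a pair $j<l$ in $\{1,2,3\}$, and two *children*: a certificate at $z_j$ and a certificate at $z_l$. A *certificate* at $z$ is a node at $z$ together with a symbol. Let $H_z$ be the finite set of certificates at $z$.

A certificate $t$ of level $k$ unfolds into a binary tree with $2^d$ subcertificates at depth $d$, where $t$ itself has depth 0. Those of depth $d<k$ have a node $v$ and a symbol $(e_v,b_v)$, and we write $d(v)=d$. If the position of $t$ is clean, these nodes are distinct.

**Judges.** The unknown parameter $\theta$ assigns a vector $\theta_v\in[-1,1]^R$ to each node. Under the *prior*, all coordinates are independent and uniform. Given $\theta$, a *judge* draws labels $c_v\in\{\pm1\}^R$ for all nodes, with independent coordinates and $\mathbb E c_v=\theta_v$. Summing over the nodes of $t$, define

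$$A(t)=\sum_v2^{-d(v)}\frac{e_v^Tc_v}{R},\qquad A^\circ(t)=\sum_{d(v)\ge J}2^{-d(v)}\frac{e_v^Tc_v}{R},\qquad B(t)=\sum_v2^{-d(v)}b_v.$$

Let $\bar A$ and $\bar A^\circ$ be the means of $A$ and $A^\circ$ given $\theta$. The judge *accepts* a level-$k$ certificate $t$ if its position is clean and

$$A(t)\ge \frac k5,\qquad |A^\circ(t')-B(t')|\le1+\frac{2d}K\quad\text{for each subcertificate $t'$, of depth $d$}.\tag{1}$$

Let $q(t)$ be the probability of acceptance given $\theta$. Call $t$ *good* if $q(t)\ge1/2$, and *excellent* if $q(t)\ge1-\eta$. Call a node *useful* if $\|\theta_v\|_1\ge0.4R$.

Informally, a good certificate must guess the signs of $\theta$ and announce the typical score through $B$. Guesses based on a sampled judge inflate that judge's score. Once this score leaves the announced window, the judge rejects every continuation and is of no further use.

**Lemma 1 (Extension).** (i) A good certificate $t$ of level $k$ satisfies

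$$\bar A(t)\ge \frac k5-0.1,\qquad|\bar A^\circ(t')-B(t')|\le1+\frac{2d+1}K\quad\text{for each $t'$ of depth $d$}.\tag{2}$$

(ii) If a useful node at a clean position has good children, then some symbol completes it to an excellent certificate.

**Proof.** Fix $t$ at a clean position. Since $\operatorname{Var}A(t)\le2/R$, we have $|A(t)-\bar A(t)|<0.1$ except with probability $200/R$. For each subcertificate $t'$, the squared ranges of the independent terms of $A^\circ(t')$ sum to at most $8\cdot2^{-J}\le K^{-3}$. Hoeffding's inequality gives $|A^\circ(t')-\bar A^\circ(t')|<1/K$ except with probability $2e^{-2K}$. There are fewer than $2^K$ nontrivial subcertificates, so all these estimates hold with probability at least $1-\eta$. Call the judge *typical* for $t$ in that case.

(i) Some typical judge accepts $t$, and then (1) gives (2).

(ii) Let the level be $k$. Take $e$ to be the sign vector of $\theta_v$, so that

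$$\bar A(t)\ge (k-1)/5-0.1+0.4=k/5+0.1.$$

The quantity $\bar A^\circ(t)-B(t)+b$ equals the average of $\bar A^\circ-B$ over the two children, plus the contribution of depth $J$. Its absolute value is therefore at most $2+1/K$, and some $b\in\{-2,\dots,2\}$ gives $|\bar A^\circ(t)-B(t)|\le1/2$. A subcertificate of depth $d$ in a child has depth $d+1$ in $t$, so its tolerance in (1) exceeds its bound in (2) by $1/K$. Hence every typical judge accepts $t$. $\square$

**Lemma 2 (Hardness).** Let $n_0=\lfloor K/(20J+90)\rfloor$ and draw $\theta$ from the prior. A procedure that sees the verdicts of $n_0$ independent judges on all certificates outputs a good certificate of level $K$ with probability at most $0.1$.

**Proof.** Say that a judge *tracks* $t$ if $|A^\circ(t')-B(t')|\le3$ for all subcertificates $t'$. A node is *visible* to a judge who tracks both of its children. All descendants of a visible node are visible.

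If the root node of $t$ is invisible, the judge neither tracks nor accepts $t$. Otherwise all nodes of $t$ are visible. By induction on the level, visibility is determined by the labels at visible nodes of lower levels, and the verdicts are determined by the visible labels. We may therefore give the procedure all visible labels as its data.

The likelihood of these data is the product of $(1+c_{v,r}\theta_{v,r})/2$ over the visible labels. Suppose that $v$ is visible to $m_v$ judges, whose labels sum to $s_v$. Under the posterior, the variables $(1+\theta_{v,r})/2$ are independent and Beta distributed, with

$$\mathbb E[\theta_{v,r}\mid\text{data}]=\frac{s_{v,r}}{m_v+2},\qquad \operatorname{Var}(\theta_{v,r}\mid\text{data})\le\frac1{m_v+3}.$$

Let $t$ be the output, whose position we may assume clean. Put

$$Z=\frac1R\sum_{v\in t}2^{-d(v)}e_v^T\big(s_v-(m_v+2)\theta_v\big).$$

Given the data and $t$, the terms are independent and centered. Hence $\mathbb EZ^2\le(n_0+2)\cdot2/R\le n_0+2$. Moreover,

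$$Z=\sum_{u=1}^{n_0}Z_u-2\bar A(t),\qquad Z_u\triangleq\frac1R\sum_{v\in t\text{ visible to }u}2^{-d(v)}e_v^T(c^u_v-\theta_v).$$

Suppose that $t$ is good, and fix a judge $u$. The visible nodes of $t$ split into maximal subtrees, whose roots have total weight $\sum2^{-d(v)}\le1$. Let $t'$ be one such subtree. The judge tracks both its children, so (2) gives $|A^\circ-\bar A^\circ|\le3+4$ on each child. Each of the depths $0,\dots,J$ of $t'$ contributes at most 2 more. Thus $A(t')-\bar A(t')\le2J+9$, and so $Z_u\le2J+9$.

It follows that $Z\le K/10-2K/5+0.2\le-K/5$. By Chebyshev's inequality, this has probability at most $25(n_0+2)/K^2\le0.1$. $\square$

### B. Encoding certificates as strategies

Let $Y_z=\{u\in\mathbb R^{H_z}:u\ge0,\ |u|\le1\}$, where $|\cdot|$ is the Euclidean norm. Let $\mathcal Y_k=\prod_{z\in P_k}Y_z$, with inner product

$$\langle y,y'\rangle=\frac1{|P_k|}\sum_zy_z^Ty'_z.$$

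Norms $\|\cdot\|$ and gradients refer to this inner product, which is the standard one after rescaling.

Given $y\in\mathcal Y_k$, a position $z$ is *lit* if $\sum_{t\text{ good}}y_{z,t}^2\ge1/2$. Call $y$ *bright* if at most a fraction $4\gamma$ of the positions are unlit. The all-ones vector $y_0\in\mathcal Y_0$ is bright.

The *seed map* $S$ takes level $k-1$ to level $k$. If $t\in H_z$ has children $t'$ at $z_j$ and $t''$ at $z_l$, then

$$S(y)_{z,t}=\frac{y_{z_j,t'}\,y_{z_l,t''}}{\sqrt{3|\Sigma|}}.$$

This map does not depend on $\theta$. On $\mathcal Y_{k-1}$ it is 2-Lipschitz, with $|S(y)_z|\le1$. For $y'\in\mathcal Y_k$, the gradient of $y\mapsto\langle y',S(y)\rangle$ is nonnegative. At each position it is a sum of six averages of vectors of norm at most $1/\sqrt3$, so its norm there is at most 4.

Put $c_1=(24|\Sigma|)^{-1/2}$. A position $z$ is *seeded* by $y$ if the restriction of $S(y)_z$ to excellent certificates has norm at least $c_1$. Call $\theta$ *regular* if, for every $k$, every bright $y\in\mathcal Y_{k-1}$ seeds all but a fraction $50\gamma^2=\gamma/8$ of $P_k$.

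**Lemma 3 (Seeding).** Under the prior, $\theta$ is regular with probability at least $0.99$.

**Proof.** An assignment of one certificate to each position of $P_{k-1}$ determines three nodes at each $z\in P_k$. Call $z$ *unlucky* if one of them is not useful. These events are independent over $z$, and each has probability at most $3e^{-R/50}\le\gamma^2/4$. The unlucky fraction therefore exceeds $\gamma^2/2$ with probability at most $\exp(-\gamma^4|P_{k-1}|^3/8)$.

The number of certificates per position does not depend on $M$. For large $M$, a union bound shows that with probability at least $0.99$, the unlucky fraction is at most $\gamma^2/2$ for all assignments and all levels. Assume this event.

Let $y$ be bright. Independently at each lit position, draw a good certificate with probability proportional to its squared coordinate. Assign the other positions arbitrarily. All but a fraction $3(4\gamma)^2+\gamma^2$ of the $z\in P_k$ are clean and have two lit components. By Markov's inequality, all but a fraction $\gamma^2$ are unlucky with probability at most $1/2$.

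Take $z$ with all these properties. Over the good pairs $(t',t'')$ that form a useful node, the sum of $y_{z_j,t'}^2y_{z_l,t''}^2$ is at least $1/8$. By Lemma 1(ii), $z$ is seeded. $\square$

**Proposition 1.** Suppose each scenario is a fixed blank with probability $1-p$, and is otherwise a fixed function of the verdicts of $m$ independent judges. Let $n\le cK/(mp\ln K)$. For every randomized map from $n$ scenarios to $\mathcal Y_K$, there is a regular $\theta$ under which the output is bright with probability less than $1/2$.

**Proof.** Choose $c$ so that $nmp\le n_0/10$. Then $n_0$ judges suffice to simulate the scenarios, except with probability at most $0.1$. Given the output $y$, draw $z$ uniformly and draw $t\in H_z$ with probability $y_{z,t}^2$, assigning any remaining mass arbitrarily. If $y$ is bright, then $t$ is good with probability at least $0.49$.

If the claim failed, this would give a good certificate with probability at least $0.49\,(0.99/2-0.1)>0.1$, contradicting Lemma 2. $\square$

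Below, $\Pi$ is the diagonal 0–1 matrix of a judge's verdicts at the relevant level, and $Q=\mathbb E\Pi=\operatorname{diag}(q(t))$. The variable $\beta$ is an independent Bernoulli($p$).

## III. Games with Contractive Best-Response Maps

**Assumption 1.** (i) Each $X_i$ has diameter at most 1, and each $\psi_i$ is convex in $x_i$. (ii) For a given matrix $\Gamma\ge0$ with $\rho(\Gamma)<a<1$, and for all $i,x,x'$,

$$\|\hat x_i(x)-\hat x_i(x')\|\le\sum_j\Gamma_{ij}\|x_j-x_j'\|.$$

### A. A thresholded sample-average BR scheme

Fix $w\ge\mathbf 1$ with $\Gamma w\le aw$, for example $w=\sum_{k\ge0}a^{-k}\Gamma^k\mathbf 1$. Let $\epsilon\le\min\{1,\nu\}$, and put

$$T_0=2+\Big\lceil\frac1{1-a}\ln\frac2{\epsilon(1-a)}\Big\rceil,\qquad\delta=\frac\epsilon{4T_0}.$$

Player $i$ is *active* in round $k$ if $\epsilon(1-a)/2<a^kw_i<1/a$. Each player is active in at most $T_0$ rounds. Let $n_{i,k}$ count its active rounds before round $k$.

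**Algorithm 1.** Start from any feasible $x_0$. In each round $k$ with an active player, do the following.

1. Draw $\lceil8\ln(4NT_0)\rceil$ fresh groups of $\lceil36\nu^2/\delta^2\rceil$ scenarios, shared by all players.
2. Each active player computes its sample-average proximal BR to $x_k$ for every group. It selects one of these, $\tilde x_i$, that lies within $2\delta/3$ of more than half of them (any one, if none qualifies).
3. Each active player moves toward $\tilde x_i$ by the distance $\big(\|\tilde x_i-x_{i,k}\|-(2n_{i,k}+1)\delta\big)_+$.

Inactive players do not move. Return the final profile.

**Theorem 1 (Upper bound).** Under Assumption 1, Algorithm 1 returns an $\epsilon$-NE with probability at least $3/4$. It uses $O\big(T\,T_0^2\ln(NT_0)\,\nu^2/\epsilon^2\big)$ scenarios, where $T\le NT_0$ is the number of rounds with an active player. If $\|\Gamma\|_\infty\le a$, one may take $w=\mathbf 1$, and then $T\le T_0$.

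**Proof.** The sample-average objective is 1-strongly convex. The distance from its minimizer to $\hat x_i(x_k)$ is therefore at most the norm of the averaged gradient noise at $(\hat x_i(x_k),x_{-i,k})$. That point is independent of the batch, so each group is accurate to $\delta/3$ with probability at least $3/4$.

By Hoeffding's inequality and a union bound, with probability at least $3/4$ more than half of the groups are accurate in every use. This is the usual median trick, and it gives $\|\tilde x_i-\hat x_i(x_k)\|\le\delta$ throughout. Assume this event.

We claim that, in each active round of player $i$ and in the round after its last one,

$$\|x_{i,k}-\hat x_i(x_k)\|\le2n_{i,k}\delta+a^kw_i.\tag{3}$$

In its first active round $a^kw_i\ge1$, so (3) holds by the diameter bound. Suppose (3) holds for all players active in round $k$. Then every player $j$ moves by at most $a^kw_j$, so every $\hat x_i$ moves by at most $a^{k+1}w_i$. An active player ends within $(2n_{i,k}+2)\delta$ of $\hat x_i(x_k)$, which proves (3) for round $k+1$.

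Let $k$ be the round after player $i$'s last active one. Its final residual is at most $2T_0\delta+a^kw_i/(1-a)\le\epsilon$. The scenario count follows from Step 1. $\square$

### B. A matching lower bound

**Theorem 2 (Lower bound).** There is an absolute constant $g$ with the following property. Let $\Gamma$ have $1/2$ on the diagonal, $g$ on the subdiagonal, and zeros elsewhere, so that $\rho(\Gamma)=1/2$. For $N\ge C$ and $\epsilon\le c\min\{1,\nu\}$, the games satisfying Assumption 1 with this $\Gamma$ have sample complexity at least

$$\frac{c\,N\nu^2}{\epsilon^2\ln N}.$$

**Proof.** Take $K=N$. Fix $m$ with $(2/3)^m\le c_1/3$, and put $g=(4/3)^m/c_1$. Let $\Pi^1,\dots,\Pi^m$ come from independent judges. Player $k$ chooses $y_k\in\mathcal Y_k$ and has sampled cost

$$\psi_k=\tfrac12\|y_k\|^2-\frac{g\beta}p\big\langle y_k,\Pi^1\cdots\Pi^mS(y_{k-1})\big\rangle.$$

Its gradient has variance at most $g^2/p$.

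Put $u_k=gQ^mS(y_{k-1})$. The proximal BR is the projection of $(y_k+u_k)/2$ onto $\mathcal Y_k$, which gives the stated $\Gamma$. As a function of $y_k$, it is a $\frac12$-contraction whose fixed point $\bar u_k$ is the projection of $u_k$. Hence a $\frac1{200}$-NE satisfies $\|y_k-\bar u_k\|\le0.01$ for all $k$.

Let $\theta$ be regular, and suppose $y_{k-1}$ is bright. At a seeded position, the excellent coordinates of $u_k$ have norm at least $g(3/4)^mc_1=1$. The coordinates that are not good have norm at most $g2^{-m}\le1/3$. Thus $\bar u_{k,z}$ is a unit vector whose good coordinates have norm at least $\sqrt{0.9}$.

By Markov's inequality, $|y_{k,z}-\bar u_{k,z}|\le0.2$ at all but a fraction $\gamma$ of the positions. Since $\sqrt{0.9}-0.2>\sqrt{1/2}$, the unlit fraction is at most $\gamma/8+\gamma$, so $y_k$ is bright. By induction, $y_K$ is bright in every $\frac1{200}$-NE.

Now multiply strategies by $s=200\epsilon$ and costs by $s^2$, and take $p=s^2g^2/\nu^2\le1$. This preserves $\Gamma$, makes the diameters at most 1, and makes the variances at most $\nu^2$. Every $\epsilon$-NE of the scaled game yields a bright $y_K$, so Proposition 1 applies. $\square$

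## IV. Potential Games

**Assumption 2.** There are two players with unconstrained strategies. There is a function $P$ with a 1-Lipschitz gradient such that $\nabla_{x_i}f_i=\nabla_{x_i}P$ and $P(0)-\inf P\le\Delta$.

Two new difficulties arise. In a potential, each level pulls on its predecessor, which could create spurious equilibria. In addition, all $K$ levels now share one variance budget. We address the first by making all these forces nonnegative. We address the second by a smooth binary search that concentrates the noise near unfinished levels.

### A. Construction

For $y_k\in\mathcal Y_k$, $1\le k\le K$, define the following numbers in $[0,1]$:

$$\alpha_k=\langle y_k,\Pi y_k\rangle,\qquad\bar\alpha_k=\langle y_k,Qy_k\rangle,\qquad\sigma_k=\langle y_k,S(y_{k-1})\rangle.$$

Put $\bar\alpha_0=1$. An unlit position has $y_z^TQy_z\le3/4$, so

$$\bar\alpha_k\ge1-\gamma\quad\Longrightarrow\quad y_k\text{ is bright}.\tag{4}$$

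Take a complete binary tree of height $D$ and list its vertices from left to right (in-order). In this order, give each vertex of height $s$ a block of $s+1$ consecutive levels, with *scales* $\ell_k=1,2,4,\dots,2^s$. The blocks fill the levels $1,\dots,K-1$, and we set $\ell_K=1$. Thus $2^D\le K\le2^{D+2}$. The variables are $x_k=\ell_ky_k$, and $X=\prod_k\ell_k\mathcal Y_k$.

Let $\kappa=\gamma/40$ and $E_s=(s+1)2^{s+2}$. Let $\omega$ be a smooth nondecreasing function equal to 0 on $(-\infty,1-\gamma]$ and to $\pi/2$ on $[1-\gamma/2,\infty)$. For a leaf with level $k$, define

$$G=\alpha_k+\kappa(\sigma_k+\sigma_{k+1}).$$

For a vertex of height $s\ge1$ with block $k',\dots,k''$, define

$$G=\sum_{k=k'}^{k''}\ell_k\alpha_k+\kappa\sum_{k=k'+1}^{k''}\ell_k\sigma_k+E_{s-1}+\cos\omega(\alpha_{k''})\,(G_{\rm left}-E_{s-1})+\sin\omega(\alpha_{k''})\,G_{\rm right}.\tag{5}$$

Finally, put $\Phi(\alpha,\sigma)=G_{\rm root}+\alpha_K$.

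By induction, $0\le G\le E_s$ at height $s$ when the arguments lie in $[0,1]$. Consequently, (5) is nondecreasing in the angle $\omega$.

Give the root weight 1. Give the left and right children of a vertex of weight $W$ the weights $W\cos\omega$ and $W\sin\omega$. Let $W_k$ be the weight of the vertex owning level $k$, with $W_0=W_K=1$, and let $V_k=\min\{W_{k-1},W_k\}$. Of two adjacent blocks, one always belongs to a leaf descending from the other. Hence

$$\frac{\partial\Phi}{\partial\alpha_k}\ge\ell_kW_k,\qquad\frac{\partial\Phi}{\partial\sigma_k}=\kappa\ell_kV_k.\tag{6}$$

### B. Analysis of the landscape

**Lemma 4 (No early stationary points).** Let $\theta$ be regular, and let $\bar\Phi(x)=\Phi(\bar\alpha,\sigma)$. If $x\in X$ and $y_K$ is not bright, then

$$\operatorname{dist}\big(\nabla\bar\Phi(x),\mathcal N_X(x)\big)\ge c_2\triangleq\kappa c_1\sqrt{\gamma/8}.$$

**Proof.** Evaluate all weights at $\bar\alpha$. Call $k$ a *frontier* if $\bar\alpha_{k-1}\ge1-\gamma$ and $\bar\alpha_k\le1-\gamma/2$.

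*Step 1: a frontier $k$ contributes at least $c_2^2V_k^2$ to the squared distance.* At least a fraction $\gamma/4$ of the positions satisfy $y_{k,z}^TQy_{k,z}\le1-\gamma/4$. By (4) and regularity, at least a fraction $\gamma/8$ satisfy this and are also seeded. Fix such a $z$, and write $u=y_{k,z}$.

The $z$-component of $\nabla_{y_k}\bar\Phi$ is

$$\zeta=2UQu+U'S(y_{k-1})_z+U''b.$$

Here $U,U',U''$ are the partial derivatives of $\Phi$ in $\alpha_k,\sigma_k,\sigma_{k+1}$, with $U''=0$ if $k=K$. The vector $b$ satisfies $b\ge0$ and $|b|\le4$. By (6) and $\ell_{k+1}\le2\ell_k$, we have $0\le U'\le\kappa U$ and $0\le U''\le2\kappa U$.

A normal vector to $Y_z$ at $u$ has the form $\lambda u-r$, where $\lambda\ge0$, $r\ge0$, $r^Tu=0$ and $\lambda(1-|u|)=0$. There are two cases.

- If $\lambda\le2U(1-\eta)$, then $\zeta-\lambda u+r\ge U'S(y_{k-1})_z$ on every excellent coordinate. Hence $|\zeta-\lambda u+r|\ge c_1U'$.
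- Otherwise $|u|=1$, and
$$|\zeta-\lambda u+r|\ge\lambda-\zeta^Tu\ge2U(1-\eta)-2U(1-\gamma/4)-9\kappa U=\kappa U\ge c_1U'.$$

Passing from $y_k$ to $x_k$ divides the gradient by $\ell_k$, and $U'/\ell_k=\kappa V_k$. Averaging over positions proves Step 1.

*Step 2: the sum of $V_k^2$ over all frontiers is at least 1.* Call a subtree with levels $k_1,\dots,k_2$ *open* if $\bar\alpha_{k_1-1}\ge1-\gamma$ and $\bar\alpha_{k_2+1}\le1-\gamma/2$. We show by induction that, for an open subtree whose root has weight $W$, the frontiers in $[k_1,k_2+1]$ satisfy $\sum V_k^2\ge W^2$.

For a leaf with level $k$, either $k$ or $k+1$ is a frontier, and $V_k=V_{k+1}=W$.

For an internal vertex with block $k',\dots,k''$, a frontier in $(k',k'']$ has $V_k=W$ and suffices. Suppose there is none. Then $\bar\alpha_{k'}>1-\gamma/2$ would propagate to $k''$ and force $\cos\omega=0$. So the left subtree is open whenever $\cos\omega>0$. The right subtree is open whenever $\sin\omega>0$. Their index ranges $[k_1,k']$ and $[k''+1,k_2+1]$ are disjoint, so the sum is at least $W^2\cos^2\omega+W^2\sin^2\omega=W^2$.

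By (4), the whole tree is open. This proves Step 2 and the lemma. $\square$

We next extend the sampled function beyond $X$. Let $\chi$ be a smooth radial map into the ball of radius 2 that is the identity on the unit ball and has first and second derivatives bounded by $C$. Let $\Psi(x)$ be $\Phi(\alpha,\sigma)$ with every $y_{k,z}$ replaced by $\chi(y_{k,z})$.

**Lemma 5 (Size of derivatives).** For every judge and every $x$,

$$|\Psi|\le CD2^D,\qquad\|\nabla\Psi\|\le CD^2,\qquad\|\nabla^2\Psi\|\le CD.$$

Moreover, for large $M$, we have $\|\mathbb E\nabla\Psi-\nabla\bar\Phi\|\le c_2/4$ on $X$.

**Proof.** Each $\alpha_k$ and $\sigma_k$ is an average over $z$ of functions of at most four position vectors. These functions have bounded values and bounded first and second derivatives, and each argument has a uniformly distributed position. By Cauchy–Schwarz, $\alpha_k$, $\sigma_k$ and their first two derivatives in $y$ are bounded by $C$.

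At height $s$, (5) gives $\sup|G|\le\sqrt2\sup|G_{\rm child}|+C(s+1)2^s$. Hence $|G|\le C(s+1)2^s$.

Let $g_s$ and $h_s$ bound the gradient and Hessian of $G$ in $x$ at height $s$. The two sums in (5) have gradient at most $C(s+1)$ and Hessian at most $C\sum_k\ell_k^{-1}\le C$. The cosine and sine have gradient at most $C2^{-s}$ and Hessian at most $C4^{-s}$, because $\ell_{k''}=2^s$. The functions $G_{\rm left}$ and $G_{\rm right}$ depend on disjoint sets of variables. Therefore

$$g_s\le g_{s-1}+C(s+1),\qquad h_s\le h_{s-1}+C+C2^{-s}(g_{s-1}+s+1).$$

This proves the three bounds.

Verdicts at two positions with no element of $P_0$ in common are independent. Hence $\operatorname{Var}\alpha_k\le9^K/M$ on $X$. The partial derivatives of $\Phi$ are Lipschitz on $[0,1]^{2K}$, with a constant independent of $M$. Replacing $\alpha$ by $\bar\alpha$ inside them therefore changes $\mathbb E\nabla\Psi$ by an amount that tends to 0 as $M\to\infty$, uniformly in $x$ and $\theta$. Since $\mathbb E\nabla\alpha_k=\nabla\bar\alpha_k$, the resulting vector is $\nabla\bar\Phi$. $\square$

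### C. Sample complexity

**Theorem 3 (Stationary points from fully observed functions).** Fix $L,\Delta,\nu>0$, and let $\epsilon$ be sufficiently small. Consider all $f=\mathbb Ef(\cdot;\xi)$ on finite-dimensional Euclidean spaces such that $\nabla f$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\nu^2$ for all $x$. Suppose a scheme observes $n$ sampled functions in full and, for every such $f$, returns $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $1/2$. Then

$$n\ge\frac{c\,\Delta L\nu^2}{\epsilon^4\ln^9(1/\epsilon)}.$$

If success is required only when $\mathbb E\|\nabla f(x;\xi)-\nabla f(x';\xi)\|^2\le L^2\|x-x'\|^2$ for all $x,x'$, then

$$n\ge\frac{c\,\Delta L\nu}{\epsilon^3\ln^7(1/\epsilon)}.$$

**Proof.** Let $\Lambda=CD^3$ with $C$ large, and define

$$F(x;\xi)=-\frac\beta p\Psi(x)+\frac\Lambda2\operatorname{dist}^2(x,X),\qquad F=\mathbb EF(\cdot;\xi).$$

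Suppose $\|\nabla F(x)\|\le c_2/4$, and let $\bar x$ be the projection of $x$ onto $X$. We have $\nabla F(x)=\Lambda(x-\bar x)-\mathbb E\nabla\Psi(x)$, so Lemma 5 gives $\|x-\bar x\|\le CD^2/\Lambda$. By the Hessian bound and the choice of $\Lambda$,

$$\|\mathbb E\nabla\Psi(x)-\mathbb E\nabla\Psi(\bar x)\|\le c_2/4.$$

Thus $\nabla\bar\Phi(\bar x)$ lies within $3c_2/4$ of $\Lambda(x-\bar x)\in\mathcal N_X(\bar x)$. For regular $\theta$, Lemma 4 shows that $\bar x_K$ is bright. By Proposition 1, finding such an $x$ requires

$$n\ge\frac{c\,2^D}{Dp}.\tag{7}$$

It remains to rescale. The function $F$ has gap $F(0)-\inf F\le CD2^D$ and gradient variance at most $CD^4/p$. Its gradient is $2\Lambda$-Lipschitz, and the sampled gradient is $(2\Lambda/\sqrt p)$-Lipschitz in mean square. Let $\Lambda_*=2\Lambda$ in the first case and $\Lambda_*=2\Lambda/\sqrt p$ in the second. Set

$$\lambda=\frac{4\epsilon}{c_2},\qquad s=\frac{\lambda\Lambda_*}L,\qquad p=\frac{C\lambda^2D^4}{\nu^2},\qquad f(x;\xi)=\lambda s\,F(x/s;\xi).$$

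Then $f$ has the required smoothness and variance, and $\|\nabla f(x)\|\le\epsilon$ is equivalent to $\|\nabla F(x/s)\|\le c_2/4$.

The gap of $f$ is at most $C\epsilon^2D^42^D/L$ in the first case and $C\epsilon\nu D^22^D/L$ in the second. Take the largest $D$ for which this bound is at most $\Delta$. As $\epsilon\to0$, we have $D\to\infty$, $D\le C\ln(1/\epsilon)$ and $p\le1$. Substituting in (7) gives both claims. $\square$

The two bounds match those of stochastic gradient descent [12] and SPIDER [13], respectively, up to logarithmic factors.

**Theorem 4 (Two-player potential games).** Fix $\Delta,\nu>0$, and let $\epsilon$ be sufficiently small. The sample complexity $n^*$ under Assumption 2 satisfies

$$\frac{c\,\Delta\nu^2}{\epsilon^4\ln^9(1/\epsilon)}\le n^*\le\frac{C\,\Delta\nu^2}{\epsilon^4}.$$

The lower bound holds even when both players have the same cost and it is $\frac18$-strongly convex in each player's strategy.

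**Proof.** For the upper bound, run $T$ gradient-response steps from 0, with unit step size and fresh batches of size $b$. The descent lemma gives

$$\mathbb EP(x_{k+1})\le\mathbb EP(x_k)-\tfrac12\mathbb E\|\nabla P(x_k)\|^2+\nu^2/b.$$

Take $T=\lceil16\Delta/\epsilon^2\rceil$ and $b=\lceil16\nu^2/\epsilon^2\rceil$. An iterate chosen uniformly from $x_0,\dots,x_{T-1}$ has $\mathbb E\|\nabla P\|^2\le\epsilon^2/4$. Since $\|x_i-\hat x_i(x)\|\le\|\nabla_{x_i}P(x)\|$, it is an $\epsilon$-NE with probability at least $3/4$.

For the lower bound, take the functions of Theorem 3 with $L=1/8$, and set

$$\psi_1=\psi_2=f(x_1;\xi)+\tfrac18\|x_1-x_2\|^2.$$

The mean $P$ satisfies Assumption 2 and has the stated strong convexity. The optimality condition for $\hat x_i$ gives $\|\nabla_{x_i}P(x)\|\le2\|x_i-\hat x_i(x)\|$. Also, $\nabla f(x_1)=\nabla_{x_1}P(x)+\nabla_{x_2}P(x)$. Every $\epsilon$-NE therefore has $\|\nabla f(x_1)\|\le4\epsilon$, and Theorem 3 applies. $\square$

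**Remark 1.** (i) The hard instances have dimension at least doubly exponential in $K$. The theorems settle guarantees that are uniform in the dimension, which is the kind proved in [1], [3], [12], [13]. They do not exclude better bounds that depend on the dimension, even logarithmically. (ii) In Theorem 4, as in [1], player-wise convexity is required of the expected costs only. The sampled costs of the hard games need not have it.

## V. Concluding Remarks

Up to logarithms, the dimension-free sample complexity is $N\nu^2/\epsilon^2$ for games with contractive proximal BR maps and $\Delta\nu^2/\epsilon^4$ for two-player potential games. In both classes, the cost of fresh batches is a statistical necessity that full observation, reuse and computation cannot remove. Two questions remain open: the exact logarithmic factors, and whether the same bounds hold in dimension polynomial in $N$ and $1/\epsilon$.

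## References

[1] J. Lei and U. V. Shanbhag, "Linearly convergent variable sample-size schemes for stochastic Nash games: Best-response schemes and distributed gradient-response schemes," arXiv:1810.10891, 2018.

[2] F. Facchinei and J.-S. Pang, "Nash equilibria: The variational approach," in *Convex Optimization in Signal Processing and Communications*, 2009.

[3] J. Lei, U. V. Shanbhag, J.-S. Pang, and S. Sen, "On synchronous, asynchronous, and randomized best-response schemes for stochastic Nash games," *Math. Oper. Res.*, 2020.

[4] Z. Xiao and U. V. Shanbhag, "Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games," arXiv:2603.00934, 2026.

[5] J. Lei and U. V. Shanbhag, "Asynchronous schemes for stochastic and misspecified potential games and nonconvex optimization," *Oper. Res.*, 2020.

[6] Z. Xiao, "Potentiality-based smoothed randomized stochastic gradient schemes for solving nonconvex nonsmooth games under uncertainty," arXiv:2602.19325, 2026.

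[7] E. Areyan Viqueira, C. Cousins, E. Upfal, and A. Greenwald, "Learning equilibria of simulation-based games," arXiv:1905.13379, 2019.

[8] J. Zhang, M. Hong, M. Wang, and S. Zhang, "Generalization bounds for stochastic saddle point problems," arXiv:2006.02067, 2020.

[9] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," *COLT*, 2019.

[10] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[11] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[12] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[13] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

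[14] G. Tardos, "Optimal probabilistic fingerprint codes," *J. ACM*, 2008.

[15] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," *FOCS*, 2014.

[16] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," *COLT*, 2015.

[17] T. Steinke and J. Ullman, "Tight lower bounds for differentially private selection," *FOCS*, 2017.

[18] S. Elder, "Challenges in Bayesian adaptive data analysis," arXiv:1604.02492, 2016.

[19] K. Nissim, U. Stemmer, and E. Tsfadia, "Adaptive data analysis in a balanced adversarial model," arXiv:2305.15452, 2023.

[20] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.
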